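# The oracle property in supervised clustering: a sharp smoothness threshold and the exact cost of unknown boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervised clustering method has the oracle property if it estimates the regression coefficients as well as if the clusters were known. We determine when this is possible in a general likelihood model with one observation per subject, fixed effect sizes, an unknown number of clusters, and unknown cluster boundaries of Hölder smoothness $s$ in $d\ge2$ covariates. The oracle property is uniformly attainable if and only if $s\ge d-1$. Below this threshold, an estimator that has it at a single model loses uniform root-$n$ consistency once two more boundaries are allowed. We also find what replaces it. As the bound on boundary complexity grows, the local minimax risk tends to that of an explicit information matrix, strictly smaller than the oracle information and independent of $s$. For Gaussian, Poisson and Tobit responses, a nearly linear time estimator attains this information for every measurable partition. For logistic responses the information is zero.

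**Key words:** Supervised clustering, Oracle properties, Unknown boundaries, Local minimax risk, Quantitative differentiation

## 1. Introduction

Supervised clustering divides a population into groups that respond differently to the same predictors. In precision medicine or insurance pricing, a subject's group is often determined by observed characteristics through boundaries that the analyst does not know. Confidence intervals for the group effects are then justified by an oracle property, which says that learning the groups costs nothing to first order.

Li, Li, Zhang and Zheng (n.d.) formulated a general likelihood model for this problem. They aim at a computable estimator with the oracle property that knows neither the number of clusters nor the form of their boundaries. Three questions remain. First, can any estimator achieve this when the clusters overlap, so that some subjects are necessarily misclassified? Second, if not, what is the best possible precision? Third, can that precision be reached without assumptions on the boundaries? We answer these questions for partitions determined by the covariates.

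### 1.1. Main contributions

Our first contribution is a necessary and sufficient condition. For partitions cut out by finitely many Hölder graphs in $[0,1]^d$, the oracle property is uniformly attainable exactly when $s\ge d-1$. Thus Lipschitz boundaries suffice in the plane, whereas twice differentiable boundaries do not suffice in four dimensions. The endpoint is the delicate case. There the optimal misclassification rate is of order $n^{-1/2}$ and the class of sets is not Donsker, so the usual plug-in and empirical process arguments fail.

Second, we find the exact cost below the threshold. We construct random thin bands whose effect on the data is almost indistinguishable from relabeling each subject independently with probability of order $n^{-1/2}$. As a result the efficiency bound jumps at $s=d-1$. For two Gaussian clusters one standard deviation apart, the optimal variance is multiplied by about $2.4$.

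Third, for Gaussian, Poisson and Tobit responses we attain this bound for every measurable partition. The estimator also selects the number of clusters and provides valid confidence regions.

### 1.2. Literature review

*Fusion learning.* Ma and Huang (2017) showed that the oracle estimator is a local minimizer of a concave fusion criterion. Theorem 2 of Li et al. and recent work such as Xu et al. (2026) have the same form. These statements do not say that the data can single out that minimizer. Theorem 4 of Li et al. addresses this point under a hypothesis on the fitted values, which in their tuning regime allows only $o(N_{\min}^2)$ close pairs, where $N_{\min}$ is the smallest cluster size. A fit that recovers the clusters has at least $\binom{N_{\min}}2$ tied pairs, so that theorem does not settle the question.

*Regression with unknown boundaries.* For hyperplane boundaries, oracle limits follow from fast estimation of the boundary (Yu and Fan 2021, Kang et al. 2022). The closest nonparametric result we know is that of Lee and Wang (2023). They treat one twice differentiable curve in the plane and obtain root-$n$ normality by discarding observations near the estimated curve. We also discard observations, but must handle regions too thin to be estimated. The minimax rate for estimating a Hölder region is $n^{-s/(s+d-1)}$ (Korostelev and Tsybakov 1993), and such regions fail to form a Donsker class when $s\le d-1$ (Dudley 1982). Kitamura and Laage (2018) study identification of mixtures whose weights depend freely on covariates. Ritov and Bickel (1990) gave early examples of unattainable information bounds.

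*Tools.* Arias-Castro et al. (2008) and Chatterjee and Zeitouni (2018) studied the detection of a lattice path in noise. Their results suggested that $s=d-1$ would fall on the favorable side. Our proof of this uses quantitative differentiation in the spirit of Dorronsoro (1985), and a selection rule modeled on Goldenshluger and Lepski (2011). Our moment bound for random surfaces adapts the local nondeterminism of Berman (1973). Exact unbiasedness of projected scores in models that are linear in a nuisance parameter is classical (Bickel et al. 1993; see also Bonhomme 2012).

### 1.3. Organization

Section 2 sets up the model, Section 3 describes the estimators, and Section 4 states the results. Section 5 discusses their scope. Proofs are in Sections A and B.

**Notations.** We write $|A|$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean or operator norm, $[K]=\{1,\dots,K\}$ and $m=d-1$. The constant $C$ may change from line to line. The Hölder norm $\|g\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of top order. Thus $s=1$ means Lipschitz.

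## 2. Supervised clustering with unknown boundaries

### 2.1. Problem setup

We observe $n$ independent copies of $(y,u)$, where $u=(w,x,z)$ has law $P$. The vector $w\in[0,1]^d$, $d\ge2$, determines the cluster through a measurable map $G:[0,1]^d\to[K]$. The regressors $v=(x,z)\in\mathbb R^{p+q}$ may overlap with $w$. Given $u$, the response has density $f(y;\theta_{G(w)})$ with respect to a measure $\nu$, where
$$\theta_k=x^\top\beta+z^\top\alpha_k=v_k^\top\zeta,\qquad \zeta=(\beta,\alpha_1,\dots,\alpha_K),\qquad v_k=(x,e_k\otimes z).$$
This is the model of Li et al. with subject-specific coefficients $\alpha_{G(w_i)}$.

Fix an integer $B\ge3$ and a reference law $\mu$ for $u$. Let $\mathcal M$ consist of all models $M=(\zeta,G,P)$ with $K\ge2$ and
$$\|\beta\|,\|\alpha_k\|<B,\quad \|\alpha_k-\alpha_l\|>1/B\ \ (k\ne l),\quad |\{G=k\}|>1/B,\quad \tfrac12\le dP/d\mu\le2 .$$
For models with the same $K$, put
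$$\operatorname{dist}(M,M')=\|\zeta-\zeta'\|+|\{G\ne G'\}|+\|P-P'\|_{TV}.$$

For an integer $L$, let $\mathcal P(s,L)$ be the class of partitions $G=\Phi(1_{C_1},\dots,1_{C_L})$. Here $\Phi:\{0,1\}^L\to[K]$ is arbitrary, and each $C_l$ has the form $\{w:w_j\le g_l(w_{-j})\}$ for some coordinate $j$ and some $g_l$ with $\|g_l\|_{C^s}\le L$. These classes include tree partitions and the nonlinear partition in Example 3 of Li et al. Let $\mathcal M(s,L)=\{M\in\mathcal M:G\in\mathcal P(s,L)\}$.

The oracle estimator $\hat\zeta^{or}$ is the maximum likelihood estimator (MLE) with $G$ known. All MLEs with given labels are taken over $\|\beta\|,\|\alpha_k\|\le2B$. An estimator has the **oracle property on $\mathcal S\subset\mathcal M$** if
$$\sup_{M\in\mathcal S}\mathbb P_M\big(\sqrt n\,\|\hat\zeta-\hat\zeta^{or}\|>\epsilon\big)\to0\qquad\text{for every }\epsilon>0 .$$
Errors and losses are evaluated under the most favorable relabeling of the estimated clusters. A wrong number of clusters counts as an infinite error.

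### 2.2. Two information matrices

Given $\theta=(\theta_1,\dots,\theta_K)$, write $f_k=f(\cdot;\theta_k)$. Let $E_k$ be expectation under $f_k$, and let $\dot\ell_k=\partial_\theta\log f(y;\theta_k)$. For distinct $\theta_1,\dots,\theta_K$, let $\psi_k(y;\theta)$ be the residual of $\dot\ell_k$ after projection in $L^2(f_k)$ onto
$$\operatorname{span}\{f_l/f_k-1:\ l\ne k\}.$$
Put $\iota_k(\theta)=E_k\psi_k^2$. With $k=G(w)$, define
$$I=\int (E_k\dot\ell_k^2)\,v_kv_k^\top\,dP,\qquad J=\int \iota_k(\theta)\,v_kv_k^\top\,dP .$$
The matrix $I$ is the oracle information. The matrix $J$ is the information that remains when an unknown, vanishing fraction of the labels is wrong.

For two Gaussian clusters with unit variance and gap $\Delta=\theta_2-\theta_1$, we have $E_k\dot\ell_k^2=1$ and
$$\iota_k=1-\frac{\Delta^2}{e^{\Delta^2}-1}.$$
This is about $0.12$, $0.42$ and $0.93$ at $\Delta=\frac12$, $1$ and $2$. For a binary response, the centered functions form a one-dimensional space, so $\psi_k=0$ and $J=0$.

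## 3. Estimation algorithms

### 3.1. Initialization

The pilot estimator uses the first $n_0=\lfloor n/\log n\rfloor$ observations.

1. Divide $[0,1]^d$ into $\lfloor n_0^{1/(2d)}\rfloor^d$ equal cubic cells.
2. Maximize the likelihood over cellwise constant maps $H:[0,1]^d\to[B]$ and over a grid of mesh $1/\log n$ in $\{\|\beta\|,\|\alpha_1\|,\dots,\|\alpha_B\|\le B\}$. For each grid point, the maximization separates over cells.
3. Keep the centers $\alpha_l$ with $|\{H=l\}|\ge B^{-2}$. Fuse kept centers at distance less than $1/(2B)$, and choose one representative from each resulting group.
4. Assign each cell to the representative nearest to its fitted center.

Call the result $(\hat K,\tilde\zeta,\tilde G)$.

### 3.2. Projected score iteration

The following proposition refers to the assumptions in Section 4.1.

**PROPOSITION 1.** *Under Assumptions 1–3, $\psi_k$ extends smoothly to all $\theta\in\mathbb R^K$. On compact sets, it and its derivatives have envelopes with moments of all orders. For all $k,l$,*
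$$E_l\psi_k=0,\qquad E_k\,\partial\psi_k/\partial\theta_l=-\iota_k1\{l=k\}.\tag{1}$$
*Moreover $J\prec I$, and the eigenvalues of $J$ are bounded away from zero on $\mathcal M$.*

The first identity says that a misclassified subject contributes no bias.

**Algorithm 1.** Put $k_i=\tilde G(w_i)$, and let "ave" denote the average over $i>n_0$. Define
$$\Psi(\zeta')=\operatorname{ave}\ \psi_{k_i}(y_i;\theta(u_i;\zeta'))\,v_{k_i},\qquad \hat J=\operatorname{ave}\ \iota_{k_i}(\theta(u_i;\tilde\zeta))\,v_{k_i}v_{k_i}^\top .$$
Starting from $\tilde\zeta$, apply the update $\zeta'\leftarrow\zeta'+\hat J^{-1}\Psi(\zeta')$ a total of $\lceil\log n\rceil$ times. Return the last iterate.

For fixed $p,q,d,B$, the whole procedure takes $n(\log n)^{O(1)}$ arithmetic operations and evaluations of $f$, $\psi_k$ and $\iota_k$.

### 3.3. Refinement for smooth boundaries

For smooth boundaries we instead discard a small set that contains all of them. The next proposition shows that few candidate sets are needed.

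**PROPOSITION 2.** *For all $K$, $L$ and $\eta\in(0,1)$, there is a finite family of partitions $H_a$ and measurable sets $T_a\subset[0,1]^d$ such that every $G\in\mathcal P(d-1,L)$ agrees with some $H_a$ outside $T_a$, and*
$$\sum_a\exp(-\eta/|T_a|)\le\eta.\tag{2}$$
*The family is closed under permuting the values of $H_a$ with $T_a$ fixed.*

**Algorithm 2.** Take this family with $K=\hat K$. Let $\kappa$ be the smallest positive value of $|\{H_a\ne H_b\}\setminus(T_a\cup T_b)|$, or $1$ if there is none.

1. Retain the indices $a$ with $|\{\tilde G\ne H_a\}\setminus T_a|<\kappa/2$.
2. For retained $a,b$, let $\hat\zeta_{ab}$ be the MLE with labels $H_a$, computed from all observations with $w_i\notin T_a\cup T_b$.
3. Choose $\hat a$ to minimize $\max_b\|\hat\zeta_{ab}-\hat\zeta_{aa}\|$, with both indices retained. Return $\hat\zeta_{\hat a\hat a}$.

If a step of either algorithm is undefined, the output is arbitrary.

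## 4. Asymptotic properties

### 4.1. Technical assumptions

**ASSUMPTION 1.** *The density $f(y;\theta)$ is positive, infinitely differentiable and log-concave in $\theta\in\mathbb R$. Different values of $\theta$ give different laws, and the Fisher information is positive. For every compact $\Theta$ and $j\ge0$,*
$$\sup_{\theta\in\Theta}\left\{\frac{|\partial_\theta^jf(y;\theta)|}{f(y;0)}+\frac{f(y;0)}{f(y;\theta)}\right\}$$
*has moments of all orders under $f(\cdot;0)$.*

**ASSUMPTION 2.** *Under $\mu$, the vector $w$ has a density bounded away from zero and infinity, $v$ is bounded, and $\mu(a^\top v=0)=0$ for every $a\ne0$.*

**ASSUMPTION 3.** *The functions $\partial_\theta^jf(\cdot;\theta)$, $j\ge0$, $\theta\in\mathbb R$, are linearly independent in $L^1(\nu)$.*

Assumption 1 holds for logistic and Poisson regression, and for Gaussian and Tobit regression with known variance. Assumption 2 allows an intercept together with continuous regressors.

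Assumption 3 holds in the Gaussian, Poisson and Tobit models. In each, for $y>0$, the $j$th derivative is a fixed positive function times $e^{c\theta y}$ times a polynomial of degree $j$. A nonzero exponential polynomial has no large real zeros, which gives independence. The assumption fails for binary responses.

### 4.2. Theoretical results

**THEOREM 1.** *(Threshold for the oracle property) Suppose Assumptions 1–2 hold.*

*(i) Algorithm 2, with $\eta\to0$ and $L\to\infty$ sufficiently slowly, has the oracle property on $\mathcal M(s,L')$ for every $s\ge d-1$ and every $L'$.*

*(ii) Let $0<s<d-1$ and $L\ge4$. If an estimator has the oracle property at a single model $M_0\in\mathcal M(s,L-2)$, then*
$$\inf_{R>0}\ \liminf_{n\to\infty}\ \sup_{M\in\mathcal M(s,L)}\mathbb P_M\big(\sqrt n\,\|\hat\zeta-\zeta\|>R\big)>0 .$$

*Consequently, for $L\ge4$, an estimator with the oracle property on $\mathcal M(s,L)$ exists if and only if $s\ge d-1$.*

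Asking only for the oracle limit law does not help. Uniform convergence to $N(0,I^{-1})$ forces asymptotic equivalence to $\hat\zeta^{or}$ at $M_0$ (van der Vaart 1998, Lemma 8.14), so part (ii) applies.

**THEOREM 2.** *(Inference without boundary assumptions) Suppose Assumptions 1–3 hold. For every $M\in\mathcal M$, Algorithm 1 satisfies*
$$\mathbb P(\hat K=K)\to1,\qquad \hat J-J\xrightarrow{P}0,\qquad \sqrt n\,J^{1/2}(\hat\zeta-\zeta)\xrightarrow{d}N(0,\mathrm{Id}).$$
*The convergence is uniform when $G$ ranges over any class that is totally bounded for the distance $|\{G\ne G'\}|$. In particular, it is uniform on $\mathcal M(s,L)$ for all $s>0$ and $L$.*

To state optimality, let $W$ be a Lipschitz, symmetric loss with convex sublevel sets and values in $[0,1]$, such that $W(t)\to1$ as $\|t\|\to\infty$. Truncated quadratic losses are examples. For $V\succeq0$ put
$$\rho(V)=\lim_{\epsilon\downarrow0}\mathbb E\,W\big(N(0,(V+\epsilon\,\mathrm{Id})^{-1})\big).$$
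The local minimax risk at $M_0$ is
$$\mathcal R(s,L)=\lim_{\epsilon\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\hat\zeta}\ \sup_{\substack{M\in\mathcal M(s,L)\\ \operatorname{dist}(M,M_0)\le\epsilon}}\mathbb E_MW\big(\sqrt n(\hat\zeta-\zeta)\big).$$

**THEOREM 3.** *(Exact cost of unknown boundaries) Suppose Assumptions 1–2 hold. Let $M_0=(\zeta_0,G_0,P_0)\in\mathcal M(s,L_0)$, with $dP_0/d\mu$ bounded away from $1/2$ and $2$. Evaluate $I$ and $J$ at $M_0$.*

*(i) If $s\ge d-1$, then $\mathcal R(s,L)=\rho(I)$ for every $L\ge L_0$.*

*(ii) If $0<s<d-1$, then $\lim_{L\to\infty}\mathcal R(s,L)\ge\rho(J)$, with equality under Assumption 3. For logistic regression the limit is $1$.*

The partition $G_0$ may be as simple as a half-space. The same bound also governs pointwise asymptotics at most models, in the sense of Baire category.

**THEOREM 4.** *(Generic failure of the oracle property) Suppose Assumptions 1–2 hold, and that either Assumption 3 holds or the model is logistic. Fix $K$ and any sequence of estimators. Then*
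$$\limsup_{n\to\infty}\mathbb E_MW\big(\sqrt n(\hat\zeta-\zeta)\big)\ge\rho(J(M))$$
*on a residual, hence dense, subset of the models in $\mathcal M$ with $K$ clusters.*

For $W(t)=\min(1,\|t\|^2)$ we have $\rho(J)>\rho(I)$. Hence every estimator, including any data-driven choice among the local minimizers of a fusion criterion, fails to have the oracle property at a generic model. In the logistic case, taking $W(t)=\min(1,\|t\|^2/R^2)$ for all integers $R$ shows that it is generically not root-$n$ consistent.

## 5. Discussion

Unknown boundaries cost nothing to first order when $s\ge d-1$. For any smaller $s$, as $L$ grows, they cost as much as completely unrestricted boundaries.

The results have limits. We keep $p$, $q$ and $B$ fixed, and take the likelihood family as known. The lower bounds use pairs of boundaries that nearly touch, so they do not apply to classes that forbid this. When $v$ is not a function of $w$, Theorem 3(ii) uses the fact that the design is unknown; Theorem 1 does not. We do not determine $\mathcal R(s,L)$ at a fixed $L$ below the threshold. Finally, Algorithm 2 proves attainability but searches a very large family, and we have not studied either algorithm numerically.

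## References

Arias-Castro E, Candès EJ, Helgason H, Zeitouni O (2008) Searching for a trail of evidence in a maze. *Ann. Statist.* 36:1726–1757.

Berman SM (1973) Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23:69–94.

Bickel PJ, Klaassen CAJ, Ritov Y, Wellner JA (1993) *Efficient and Adaptive Estimation for Semiparametric Models* (Johns Hopkins University Press).

Bonhomme S (2012) Functional differencing. *Econometrica* 80:1337–1385.

Chatterjee S, Zeitouni O (2018) Thresholds for detecting an anomalous path from noisy environments. *Ann. Appl. Probab.* 28. arXiv:1704.05991.

Dorronsoro JR (1985) A characterization of potential spaces. *Proc. Amer. Math. Soc.* 95:21–31.

Dudley RM (1982) Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. *Z. Wahrsch. Verw. Gebiete* 61:355–368.

Goldenshluger A, Lepski O (2011) Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39:1608–1632.

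Kang C, Cho H, Song R, Banerjee M, Laber EB, Kosorok MR (2022) Inference for change-plane regression. arXiv:2206.06140.

Kitamura Y, Laage L (2018) Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Kolmogorov AN, Tikhomirov VM (1959) ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14(2):3–86.

Korostelev AP, Tsybakov AB (1993) *Minimax Theory of Image Reconstruction* (Springer).

Le Cam L, Yang GL (2000) *Asymptotics in Statistics*, 2nd ed. (Springer).

Lee Y, Wang Y (2023) Threshold regression with nonparametric sample splitting. *J. Econometrics* 235. arXiv:1905.13140.

Li L, Li Y, Zhang J, Zheng Z (n.d.) Truncated fusion learning on supervised clustering and its fast stagewise algorithm. Manuscript submitted to *INFORMS J. Comput.*

Ma S, Huang J (2017) A concave pairwise fusion approach to subgroup analysis. *J. Amer. Statist. Assoc.* 112:410–423.

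Ritov Y, Bickel PJ (1990) Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18:925–938.

van der Vaart AW (1998) *Asymptotic Statistics* (Cambridge University Press).

Xu Z, Li D, Zheng Z (2026) Robust subgroup analysis for heterogeneous censored data. arXiv:2607.11389.

Yu P, Fan X (2021) Threshold regression with a threshold boundary. *J. Bus. Econom. Statist.* 39:953–971.

## A. Proofs of main results

We prove uniform statements along arbitrary sequences of models, with $K$ constant after passing to a subsequence. All relevant linear predictors lie in a fixed compact interval. Assumption 1 therefore gives uniform moment bounds for likelihood ratios and their derivatives, and permits differentiation under the integral.

We use three elementary facts. First, compactness of the unit sphere and Assumption 2 give
$$\sup_{\|a\|=1}\mu(|a^\top v|\le t)\to0\qquad(t\downarrow0).\tag{3}$$
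For a unit vector $a\in\mathbb R^{p+Kq}$, there is a $k$ such that $a^\top v_k=\tilde a^\top v$ with $\|\tilde a\|\ge K^{-1/2}$. Since $P(G=k)$ is bounded below, (3) shows that the eigenvalues of $I$ are bounded away from zero on $\mathcal M$.

Second, concavity of $\theta\mapsto E_l\log\{f(y;\theta)/f_l\}$ gives
$$(\theta_l-\theta_k)E_l\dot\ell_k\ge E_l\log(f_l/f_k)>0\qquad(\theta_l\ne\theta_k).\tag{4}$$

Third, for $V\subset[0,1]^d$ let
$$S_n(V)=n^{-1/2}\sum_i1\{w_i\in V\}\,\dot\ell_{G(w_i)}v_{G(w_i)},\qquad S_n=S_n([0,1]^d).$$
Let $\hat\zeta_V$ be the MLE with true labels from the observations outside $V$. For nonrandom $V$ of sufficiently small measure, Taylor expansion of the concave log-likelihood gives
$$\sqrt n(\hat\zeta_V-\zeta)=I_V^{-1}\{S_n-S_n(V)\}+o_P(1),\qquad\|I_V-I\|\le C|V|,\tag{5}$$
where $I_V$ is the integral defining $I$ restricted to $w\notin V$. The case $V=\emptyset$ is the oracle estimator.

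The following lemmas are proved in Section B.

**LEMMA 1.** *(Pilot) Under Assumptions 1–2, $\mathbb P(\hat K=K)\to1$ and $\|\tilde\zeta-\zeta\|+|\{\tilde G\ne G\}|=o_P(1)$, uniformly over the models in $\mathcal M$ whose partitions lie in a totally bounded class.*

**LEMMA 2.** *(Random bands) Let $0<s<m$. For each $h\in(0,1]$ there is a random set $A\subset[0,1]^d$, the region between two graphs of $C^s$ norm at most $4$, such that $|A|\le h$ and $\mathbb P(w\in A)=h/4$ for every $w$. For an independent copy $A'$ and every $\lambda>0$,*
$$\sup_{0<h\le1}\mathbb E\exp\big(\lambda|A\cap A'|/h^2\big)<\infty.\tag{6}$$

For $M_0$ as in Theorem 3, fix $\epsilon_0>0$ so small that $|dP/dP_0-1|\le\epsilon_0$ implies $\frac12\le dP/d\mu\le2$. Write $Q_M$ for the law of one observation under $M$.

**LEMMA 3.** *(Bands imitate independent relabeling) Let $0<s<m$. Let $b_1,\dots,b_K$ be bounded positive functions of $u$. Suppose that $\bar b_l(w)=E_{P_0}(b_l\mid w)$ is constant on the dyadic cubes of some level, and that $|b_l/\bar b_l-1|\le\epsilon_0$. Fix $\tau$, evaluate the $f_l$ at $\zeta_n=\zeta_0+\tau/\sqrt n$, and let $\bar Q_n$ have $P_0\times\nu$ density*
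$$\bar f=f_{G_0(w)}+n^{-1/2}\sum_lb_l(u)\big(f_l-f_{G_0(w)}\big).$$
*For every $\delta>0$ there are an $L$ and, for large $n$, random models $M=(\zeta_n,G,P)\in\mathcal M(s,L)$ with $\operatorname{dist}(M,M_0)\le C/\sqrt n$ and*
$$\limsup_n\big\|\mathbb E\,Q_M^{\otimes n}-\bar Q_n^{\otimes n}\big\|_{TV}\le\delta .$$

### A.1. Proof of Proposition 1

By symmetry take $k=1$. For $2\le j\le K$, put $D_j=f[\theta_1,\dots,\theta_j]/f_1$, where brackets denote divided differences in $\theta$. The Hermite–Genocchi formula writes a divided difference as an integral of a derivative of $f$. Hence $D=(D_2,\dots,D_K)^\top$ is smooth on all of $\mathbb R^K$, has the required envelopes, and satisfies $E_1D=0$.

Each successive divided difference involves a function $\partial_\theta^if(\cdot;\theta_j)$ that is absent from the earlier ones. By Assumption 3, $\Gamma=E_1DD^\top$ is therefore invertible for every $\theta$. For distinct $\theta_l$, the $D_j$ span the same space as the functions $f_l/f_1-1$. The smooth extension is thus
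$$\psi_1=\dot\ell_1-E_1(\dot\ell_1D^\top)\Gamma^{-1}D .$$

Clearly $E_1\psi_1=0$. For distinct $\theta_l$ we get $E_l\psi_1=E_1\{\psi_1(f_l/f_1-1)\}=0$, and continuity extends this to all $\theta$. Differentiating $\int\psi_1f_1\,d\nu=0$ in $\theta_l$ and using $E_1\psi_1\dot\ell_1=\iota_1$ proves (1).

By Assumption 3, $\iota_k>0$ when the $\theta_l$ are distinct. It is therefore bounded below when they are $t$-separated. By (3), this separation fails with uniformly small probability for small $t$, so the argument used for $I$ also bounds $J$ below.

Finally, (4) shows that $\dot\ell_k$ is not orthogonal to $f_l/f_k-1$. Thus $\iota_k<E_k\dot\ell_k^2$ almost surely, which gives $J\prec I$. ∎

### A.2. Proof of Proposition 2

Fix $\epsilon\in(0,\frac12)$. Constants below depend only on $d,K,L$. If $\|g\|_{C^m}\le L$, the array $D^mg$ of weak derivatives of order $m$ is bounded by $C$. Let $\Pi_j$ denote averaging over the dyadic cubes of side $2^{-j}$ in $[0,1]^m$.

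**Step (i): a flatness criterion.** We claim that there is an integer $k$ with the following property. If the derivatives of $g$ of order $m-1$ are $L$-Lipschitz and $\|(\Pi_k-\Pi_0)D^mg\|_{L^2}\le1/k$, then $g$ is uniformly within $\epsilon$ of a polynomial of degree at most $m$.

Otherwise, take a counterexample $g_k$ for each $k$, and subtract its Taylor polynomial of degree $m-1$ at the origin. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to some $g$. Along it, $D^mg_k\to D^mg$ weakly in $L^2$. For $j\le k$ we have $\|(\Pi_j-\Pi_0)D^mg_k\|_{L^2}\le1/k$. Hence $(\Pi_j-\Pi_0)D^mg=0$ for every $j$. So $D^mg$ is constant and $g$ is a polynomial of degree at most $m$, a contradiction.

**Step (ii): a good scale.** Let $g_1,\dots,g_L$ define $G$. Orthogonality of martingale increments gives
$$\sum_{j=0,k,2k,\dots}\ \sum_{l=1}^L\|(\Pi_{j+k}-\Pi_j)D^mg_l\|_{L^2}^2\le C .$$
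So the inner sum is at most $\epsilon/k^2$ for some $j\le j_{\max}$, where $j_{\max}$ does not depend on $G$. Put $r=2^{-j}$.

Call a dyadic cube of side $r$ *bad* for $g_l$ if the mean of $\|(\Pi_{j+k}-\Pi_j)D^mg_l\|^2$ over it exceeds $k^{-2}$. The bad cubes have total volume at most $\epsilon$. On any other cube, with corner $\omega_0$, apply Step (i) to $r^{-m}g_l(\omega_0+r\,\cdot)$. This shows that $g_l$ is within $\epsilon r^m$ of a polynomial of degree at most $m$ on that cube.

**Step (iii): counting.** The ball $\{\|g\|_{C^m}\le L\}$ on $[0,1]^m$ has a sup-norm $\delta$-net with at most $e^{C/\delta}$ elements (Kolmogorov and Tikhomirov 1959). Take $\delta=r^m$, and let $\bar g_l$ be a net element within $r^m$ of $g_l$.

On a good cube, the polynomial from Step (ii) lies within $2r^m$ of $\bar g_l$. The polynomials with this property form a set of diameter at most $4r^m$ in a normed space of fixed dimension. That set has an $\epsilon r^m$-net with at most $(9/\epsilon)^C$ elements.

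We encode $G$ by recording:

- the scale $j$, the map $\Phi$ and the $L$ coordinate directions;
- the functions $\bar g_l$;
- for each $l$ and each cube, either the word "bad" or a polynomial from that net.

At scale $j$ there are at most $\exp\{Cr^{-m}\log(1/\epsilon)\}$ records. A record $a$ determines each $g_l$ to within $2\epsilon r^m$ on good cubes and to within $r^m$ on bad cubes. Let $T_a$ be the union of the corresponding closed strips around the approximate graphs. Let $H_a$ be the partition that these approximations define through $\Phi$. Then $G=H_a$ outside $T_a$, and $|T_a|\le6L\epsilon r^m$.

The records that arise form a finite family, closed under permuting the values of $\Phi$. Moreover,
$$\sum_ae^{-\eta/|T_a|}\le\sum_{j\ge0}\exp\Big[-2^{jm}\Big\{\frac{\eta}{6L\epsilon}-C\log\frac1\epsilon\Big\}\Big].$$
The right side tends to zero as $\epsilon\downarrow0$, which proves (2). ∎

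### A.3. Proof of Theorem 1

**Part (i).** For $s\ge m$, every class $\mathcal P(s,L')$ is contained in some $\mathcal P(m,L)$. Fix $L$ and a small $\eta<1/e$. By (2), $|T_a|\le\eta$ for all $a$.

Let $*$ be an index with $G=H_*$ outside $T_*$. By closure under permutations, we may match its labels to those of the pilot while keeping $T_*$ nonrandom. Each class $\mathcal P(s,L)$ is totally bounded by the Arzelà–Ascoli theorem. Lemma 1 therefore shows that $*$ is retained with probability tending to one.

For retained $a,b$, the set $\{H_a\ne H_b\}\setminus(T_a\cup T_b)$ has measure less than $\kappa$, so it is null. Consequently, with probability tending to one,
$$\hat\zeta_{*b}=\hat\zeta_{b*}=\hat\zeta_{T_*\cup T_b}\qquad\text{for all retained }b .$$

Put $\Delta_n=\max_b\|\hat\zeta_{T_*\cup T_b}-\hat\zeta^{or}\|$, with the maximum over the whole family. The selection criterion at $*$ is at most $2\Delta_n$, and hence so is the criterion at $\hat a$. Thus
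$$\|\hat\zeta_{\hat a\hat a}-\hat\zeta^{or}\|\le\|\hat\zeta_{\hat a\hat a}-\hat\zeta_{\hat a*}\|+\|\hat\zeta_{\hat a*}-\hat\zeta^{or}\|\le3\Delta_n .$$
Since the family is finite, (5) yields
$$\sqrt n\,\Delta_n\le C\Big\{\eta\|S_n\|+\|S_n(T_*)\|+\max_b\|S_n(T_b\setminus T_*)\|\Big\}+o_P(1).$$

For nonrandom $V\subset T_b$, each coordinate of $S_n(V)$ is a normalized sum of centered variables with variance at most $C|T_b|$ and bounded fourth moments. By the central limit theorem, for a suitable constant $C'$,
$$\limsup_n\mathbb P\big(\|S_n(V)\|>C'\sqrt\eta\big)\le Ce^{-\eta/|T_b|}.$$
Sum this over $b$ using (2), and apply Chebyshev's inequality to $S_n$. We obtain
$$\limsup_n\sup_{\mathcal M(m,L)}\mathbb P\big(\sqrt n\,\|\hat\zeta_{\hat a\hat a}-\hat\zeta^{or}\|>C\sqrt\eta\big)\le C\eta,$$
with $C$ independent of $\eta$ and $L$.

Now take $(\eta,L)=(1/j,j)$. Choose increasing integers $n_j$ such that the supremum above is at most $2C/j$ for $n\ge n_j$. Using this pair for $n_j\le n<n_{j+1}$ proves (i).

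**Part (ii).** Fix $c>0$ and take the band $A$ of Lemma 2 with $h=c/\sqrt n$. Change the label from $1$ to $2$ on $A\cap\{G_0=1\}$, keeping $\zeta_0$ and $P_0$. For large $n$ the resulting model $M_A$ lies in $\mathcal M(s,L)$.

Let $\Lambda_n$ be the likelihood ratio of the mixture $\mathbb E\,Q_{M_A}^{\otimes n}$ to $Q_{M_0}^{\otimes n}$. Then
$$\mathbb E_{M_0}\Lambda_n^2\le\mathbb E(1+C|A\cap A'|)^n\le\mathbb E\exp\big(Cc^2|A\cap A'|/h^2\big).$$
By (6) this is bounded in $n$, so the mixture is contiguous to $Q_{M_0}^{\otimes n}$. The oracle property at $M_0$ and (5) therefore imply that, under the mixture too,
$$\sqrt n(\hat\zeta-\zeta_0)=I^{-1}S_n+o_P(1),$$
where $I$ and $S_n$ are computed with $G_0$.

Let $a$ have $\alpha_2-\alpha_1$ in the block of cluster $1$ and zeros elsewhere. Under $M_A$, the variable $a^\top S_n$ has variance at most $C$ and mean
$$b(A)=\sqrt n\int1\{w\in A,\ G_0(w)=1\}\,(\theta_2-\theta_1)E_2\dot\ell_1\,dP_0 .$$
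By (4) and Lemma 2, $0\le b(A)\le C_1c$ and $\mathbb E\,b(A)=c_1c$, with $c_1,C_1>0$ independent of $c$ and $n$. Hence
$$\mathbb P\{b(A)\ge c_1c/2\}\ge c_1/(2C_1).$$

Given $R$, take $c$ large. Chebyshev's inequality then gives $\|I^{-1}S_n\|>R+1$ with mixture probability at least $c_1/(4C_1)$. A supremum over models is at least the mixture average, so (ii) follows.

By (5), $\hat\zeta^{or}$ is uniformly root-$n$ consistent. An estimator with the oracle property on $\mathcal M(s,L)$ would be so as well, which contradicts (ii) when $s<m$. ∎

### A.4. Proof of Theorem 2

Condition on the pilot, which is consistent by Lemma 1. By (1), each summand of $\Psi(\zeta)$ has mean zero, whatever $\tilde G$ is. Replacing $\tilde G$ by $G$ changes a summand by a centered variable with second moment at most $C|\{\tilde G\ne G\}|=o_P(1)$. Therefore
$$\sqrt n\,\Psi(\zeta)=(n-n_0)^{-1/2}\sum_{i>n_0}\psi_{G(w_i)}v_{G(w_i)}+o_P(1).\tag{7}$$
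The summands on the right have covariance $J$ and bounded fourth moments.

Proposition 1, Lemma 1 and the law of large numbers give $\nabla\Psi(\zeta)=-J+o_P(1)$ and $\hat J=J+o_P(1)$. The second derivatives of $\Psi$ are $O_P(1)$, uniformly on the unit ball around $\zeta$.

Choose $\delta_n\to0$ with $\delta_n\ge n^{-1/4}$ and $\mathbb P(\|\tilde\zeta-\zeta\|\le\delta_n)\to1$. On the ball of radius $\delta_n$ around $\zeta$, the update map $F(\zeta')=\zeta'+\hat J^{-1}\Psi(\zeta')$ has Lipschitz constant $\gamma_n=o_P(1)$. Also $F(\zeta)-\zeta=O_P(n^{-1/2})$. So, with probability tending to one, $F$ maps the ball into itself and the iterates satisfy
$$\|\zeta^{(t+1)}-F(\zeta)\|\le\gamma_n\|\zeta^{(t)}-\zeta\| .$$
After $\lceil\log n\rceil$ steps this gives $\hat\zeta-\zeta=J^{-1}\Psi(\zeta)+o_P(n^{-1/2})$. Lyapunov's central limit theorem applied to (7) completes the proof. ∎

### A.5. Proof of Theorem 3

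The matrix $I$ is continuous in $M$, and so is $J$ under Assumption 3. The upper bounds thus follow from Theorem 1(i), (5) and Theorem 2. For the logistic model, $\rho(0)=1$ is a trivial upper bound.

For the lower bounds we use the asymptotic minimax theorem in the following form (Le Cam and Yang 2000; van der Vaart 1998, Chapters 8–9).

- If experiments with a fixed finite parameter set $\mathcal T$ have likelihood ratios that converge jointly in law to those of a limit experiment, then the lower limit of their minimax risks is at least the minimax risk of the limit.
- In the experiment $N(\tau,V^{-1})$, the supremum over finite $\mathcal T$ of the minimax risk is $\rho(V)$.

We may align the estimator's labels with $\zeta_0$. This changes the loss by $o(1)$, because under every other relabeling the error is bounded away from zero and the loss tends to $1$. The lower bound in (i) now follows from the submodel in which $G_0$ and $P_0$ are fixed.

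For (ii), fix $\epsilon>0$. At $\zeta_0$, write $k=G_0(w)$ and $r_l=f_l/f_k-1$. By definition,
$$\psi_kv_k=\dot\ell_kv_k-\sum_lc_l^*(u)\,r_l$$
for some measurable vectors $c_l^*$. Set these vectors to zero wherever one of them is large. Then replace their conditional means given $w$ by dyadic averages. By dominated convergence and the moment bounds on $r_l$, we obtain bounded vectors $c_l(u)$, whose conditional means are dyadic step functions, such that
$$S_c=\dot\ell_kv_k-\sum_lc_lr_l\qquad\text{satisfies}\qquad J_c:=\mathbb E_{M_0}S_cS_c^\top\preceq J+\epsilon\,\mathrm{Id}.$$

Fix a finite set $\mathcal T\ni0$. For $\tau\in\mathcal T$ put $b_l=b_0-\tau^\top c_l$, where the constant $b_0$ is so large that Lemma 3 applies for all $\tau\in\mathcal T$. Let $\bar Q_{n,\tau}$ be the resulting law. Its density relative to $Q_{M_0}$ is
$$1+n^{-1/2}\Big(\tau^\top S_c+b_0\sum_lr_l\Big)+O(n^{-1}),$$
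where the remainder is measured in $L^2(Q_{M_0})$.

These sequences are therefore differentiable in quadratic mean. By Le Cam's third lemma, under $\bar Q_{n,0}^{\otimes n}$ and jointly in $\tau$,
$$\log\frac{d\bar Q_{n,\tau}^{\otimes n}}{d\bar Q_{n,0}^{\otimes n}}\xrightarrow{d}\tau^\top Z-\tfrac12\tau^\top J_c\tau,\qquad Z\sim N(0,J_c).$$
The limit does not involve $b_0$. It is no more informative than observing $N(\tau,(J+\epsilon\,\mathrm{Id})^{-1})$.

By Lemma 3, there is one $L$ such that, asymptotically, each $\bar Q_{n,\tau}^{\otimes n}$ is within total variation $\delta$ of a mixture of models in $\mathcal M(s,L)$. These models have coefficient $\zeta_0+\tau/\sqrt n$ and lie within $C/\sqrt n$ of $M_0$. Since $0\le W\le1$, it follows that $\mathcal R(s,L)+\delta$ is at least the Gaussian minimax risk over $\mathcal T$.

The risk $\mathcal R(s,L)$ is nondecreasing in $L$. Let $L\to\infty$ and $\delta\downarrow0$, take the supremum over $\mathcal T$, and finally let $\epsilon\downarrow0$. ∎

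### A.6. Proof of Theorem 4

Identify partitions that agree almost everywhere. The models with $K$ clusters form an open subset of a complete metric space, and hence a Baire space. For each $n$, the risk $R_n(M)=\mathbb E_MW(\sqrt n(\hat\zeta-\zeta))$ is continuous in $M$, and so is $\rho(J(M))$. Thus the sets
$$F_{N,j}=\{M:\ R_n(M)\le\rho(J(M))-1/j\ \text{ for all }n\ge N\}$$
are closed.

Suppose one of them contains an open ball. That ball contains a model $M_0$ whose partition is constant on dyadic cubes and whose ratio $dP_0/d\mu$ is bounded away from $1/2$ and $2$. Theorem 3(ii) at $M_0$, with $s=1/2$, gives a contradiction. Every $F_{N,j}$ is therefore nowhere dense, and the assertion holds outside their union. ∎

## B. Additional technical details

### B.1. Proof of Lemma 1

The pilot searches $e^{o(n_0)}$ candidates. For a candidate $c$, let $\Lambda(c)$ be its log-likelihood ratio to the truth. Let $1-\mathsf h^2(c)$ be the Hellinger affinity for one observation. If $\mathsf h^2(c)\ge\epsilon$, Markov's inequality gives
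$$\mathbb P\{\Lambda(c)\ge-n_0\epsilon\}\le e^{n_0\epsilon/2}(1-\epsilon)^{n_0}\le e^{-n_0\epsilon/2}.$$

Cellwise constant maps approximate every measurable partition, uniformly over a totally bounded class. So some candidate has $\mathbb E|\Lambda(c)|=o(n_0)$. A union bound now shows that the maximizer has $\mathsf h^2=o_P(1)$. By identifiability and compactness, for each $t>0$ its linear predictor is within $t$ of the true one outside a set of $P$-measure $o_P(1)$.

Fix $\delta<B^{-3}$. On $\{G=k,H=l\}$, the difference of the two predictors is $(\tilde\beta-\beta,\tilde\alpha_l-\alpha_k)^\top v$. By (3), with probability tending to one, every pair $(k,l)$ satisfies
$$|\{G=k,H=l\}|\le\delta\qquad\text{or}\qquad\|(\tilde\beta-\beta,\tilde\alpha_l-\alpha_k)\|\le\delta .$$

Each kept cluster meets some true cluster in measure at least $B^{-3}$. Each true cluster meets some fitted cluster in measure greater than $B^{-2}$, and that fitted cluster is kept. Hence every kept center is within $\delta$ of a true center, and conversely.

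Since $2\delta<1/(2B)$, fusion leaves exactly one representative for each true center. Every pair satisfying the second alternative is then assigned correctly. The misclassified measure is therefore at most $B^2\delta$. ∎

### B.2. Proof of Lemma 2

Fix $\sigma\in(s,m)$. Let $\varphi$ be smooth, supported in $(-1,1)^m$, and equal to $1$ on $[-\frac12,\frac12]^m$. With independent variables $\xi_{jk}$ uniform on $[-1,1]$, put
$$g(\omega)=c_0\sum_{j\ge1}2^{-j\sigma}\sum_{k\in\mathbb Z^m}\xi_{jk}\,\varphi(2^j\omega-k).$$
Level $j$ has $C^s$ norm at most $Cc_02^{-j(\sigma-s)}$. Choose $c_0>0$ so that $\|g\|_{C^s}\le1$ always.

Let $U$ be independent of $g$ and uniform on $[-2,2]$, and set
$$A=\{(\omega,t)\in[0,1]^d:\ g(\omega)+U<t\le g(\omega)+U+h\}.$$
All the claims except (6) are immediate.

To prove (6), condition on $U$ and on the pair $(g',U')$ that defines $A'$. With $\phi=g'+U'-U$, we have
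$$|A\cap A'|/h^2\le X:=h^{-1}|\{\omega:|g(\omega)-\phi(\omega)|\le h\}| .$$

Take distinct points $\omega_1,\dots,\omega_r$. Put $\delta_1=1$ and $\delta_i=\min_{i'<i}\|\omega_i-\omega_{i'}\|_\infty$. For a given $i$, choose $j$ with $2/\delta_i\le2^j<4/\delta_i$, and $k$ with $\|2^j\omega_i-k\|_\infty\le\frac12$. The corresponding bump equals $1$ at $\omega_i$ and vanishes at all earlier points.

Condition on every coefficient except $\xi_{jk}$. The earlier values $g(\omega_{i'})$ are then fixed, while the event $|g(\omega_i)-\phi(\omega_i)|\le h$ has probability at most $h2^{j\sigma}/c_0\le Ch\delta_i^{-\sigma}$. By induction and Fubini's theorem,
$$\mathbb EX^r\le C^r\int\prod_{i=1}^r\delta_i^{-\sigma}\,d\omega_1\cdots d\omega_r .$$

We have $|\{\omega_i:\delta_i\le t\}|\le\min\{1,i(2t)^m\}$. Since $\sigma<m$, this gives $\int\delta_i^{-\sigma}d\omega_i\le Ci^{\sigma/m}$. Integrating from $i=r$ downward yields
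$$\mathbb EX^r\le C^r(r!)^{\sigma/m},$$
uniformly in $h$ and $\phi$. Because $\sigma/m<1$, the exponential series converges for every $\lambda$. ∎

### B.3. Proof of Lemma 3

**Step (i): construction.** Put $b=\sum_lb_l$ and $\bar b=\sum_l\bar b_l$, and fix a constant $D\ge\sup\bar b$. Take $N$ independent bands $A_1,\dots,A_N$ from Lemma 2, with $h$ defined by
$$1-(1-h/4)^N=D/\sqrt n .$$
Then $Nh\le C/\sqrt n$ for large $n$. Here and below, $C$ depends on neither $N$ nor $n$.

Give band $a$ an independent mark $V_a$, uniform on $[0,D)$. Set $\sigma_a(w)=l$ if $w\in A_a$ and
$$\sum_{l'<l}\bar b_{l'}(w)\le V_a<\sum_{l'\le l}\bar b_{l'}(w),$$
and set $\sigma_a(w)=0$ otherwise. Let $\sigma(w)=\sigma_a(w)$ for the first band that contains $w$, and $\sigma(w)=0$ if there is none. Then
$$\mathbb P\{\sigma(w)=l\}=\bar b_l(w)/\sqrt n\qquad(l\ge1).$$

Define the random model as follows.

- Where $\sigma(w)=l\ge1$, put $G(w)=l$ and $dP/dP_0=t_l:=b_l/\bar b_l$.
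- Where $\sigma(w)=0$, put $G(w)=G_0(w)$ and $dP/dP_0=t_0:=(1-b/\sqrt n)/(1-\bar b/\sqrt n)$.

Each $t_l$ has conditional mean one given $w$, so $P$ is a probability law. For large $n$ it satisfies $|dP/dP_0-1|\le\epsilon_0$.

The partition $G$ is determined by the boundaries of $G_0$, the $2N$ band edges, and a fixed set of dyadic hyperplanes. Hence $M\in\mathcal M(s,L)$ for large $n$, with $L$ independent of $n$. Since $t_0=1+O(n^{-1/2})$ and the bands have total measure at most $Nh$, we also have $\operatorname{dist}(M,M_0)\le C/\sqrt n$.

Write $q_l=t_lf_l$ and $q_0=t_0f_{G_0(w)}$. Then $Q_M$ has density $q_{\sigma(w)}$ with respect to $P_0\times\nu$, and $\mathbb E\,q_{\sigma(w)}=\bar f$ exactly.

**Step (ii): the second moment.** Let primes denote an independent copy of the construction. The $\chi^2$ divergence of $\mathbb E\,Q_M^{\otimes n}$ from $\bar Q_n^{\otimes n}$ satisfies
$$1+\chi^2=\mathbb E(1+Z/n)^n\le\mathbb Ee^Z,\qquad Z=n\int\frac{(q_\sigma-\bar f)(q_{\sigma'}-\bar f)}{\bar f}\,d\nu\,dP_0 .$$

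Let $\xi(w)=(1\{\sigma(w)=l\})_{l\in[K]}$, and define $\xi_a$ from $\sigma_a$ in the same way. Since $q_\sigma-\bar f=\sum_l(\xi-\mathbb E\xi)_l\,(q_l-q_0)$, we can write
$$Z=\langle\xi,\xi'\rangle:=n\int(\xi-\mathbb E\xi)^\top\Sigma_n(w)\,(\xi'-\mathbb E\xi')\,dw .$$
The matrix $\Sigma_n(w)$ is nonrandom. It is uniformly bounded, because $\bar f\ge f_{G_0(w)}/2$ for large $n$.

Now use $\|\xi\|\le\sum_a1_{A_a}$, $\|\mathbb E\xi\|\le C/\sqrt n$ and $nh^2\le C/N^2$. These give
$$|Z|\le C+\frac C{N^2}\sum_{a,a'}\frac{|A_a\cap A'_{a'}|}{h^2}.$$
By Jensen's inequality and (6),
$$\mathbb Ee^{3|Z|}\le C.\tag{8}$$

**Step (iii): averaging over bands.** Put $Z^\circ=\sum_{a,a'}\langle\xi_a,\xi'_{a'}\rangle$. Each term is centered in each of its two independent arguments, so distinct terms are uncorrelated. Each term is bounded in absolute value by $Cn(h^2+|A_a\cap A'_{a'}|)$. By (6), its second moment is at most $CN^{-4}$. Hence $\mathbb E|Z^\circ|\le C/N$.

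The norm of $\xi(w)-\sum_a\xi_a(w)$ is at most the number of pairs of bands that contain $w$. Its expectation is therefore at most $(Nh)^2\le C/n$. Both $\xi(w)$ and $\sum_a\xi_a(w)$ have expected norm at most $C/\sqrt n$. By bilinearity and independence of the two copies,
$$\mathbb E|Z-Z^\circ|\le Cn\cdot n^{-1}\cdot n^{-1/2}\to0 .$$
Thus $\limsup_n\mathbb E|Z|\le C/N$.

Finally, the Cauchy–Schwarz inequality and (8) give
$$\chi^2\le\mathbb E\big(|Z|e^{|Z|}\big)\le(\mathbb E|Z|)^{1/2}\big(\mathbb Ee^{3|Z|}\big)^{1/2},$$
so $\limsup_n\chi^2\le CN^{-1/2}$. The total variation distance is at most $\sqrt{\chi^2}$, and choosing $N$ large proves the lemma. ∎
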